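\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\wx}{\widehat{x}}
\newcommand{\wy}{\widehat{y}}
\newcommand{\wz}{\widehat{z}}
\newcommand{\wu}{\widehat{u}}
\newcommand{\wN}{\widehat{N}}
\newcommand{\wW}{\widehat{W}}
\newcommand{\val}{\mathit{val}}

\title{One Averaging Inequality Leads to Continuity and Isolation\\ in Decoder-only Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How much can a Transformer react when a small fraction of its prompt is changed? Pasten et al.\ proved that a decoder-only Transformer with compact positional encoding can react only a little, whatever the length of the prompt, provided that the last token is kept. We give a short and elementary proof of this \emph{continuity} theorem in its full generality. If $m$ tokens are changed, we bound the error at an unchanged position $j$ in terms of $\sqrt{m/j}$. Averaging over prefixes preserves this bound up to a constant factor, so the same bound serves in every layer. We also derive the \emph{isolation} theorem of Pasten et al., and obtain an explicit rate, independent of the length, for Transformers with locally Lipschitz components.
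\end{abstract}

\section{Introduction}

Some failures of Large Language Models are due to their training, while others are built into the Transformer architecture~\cite{vaswani}, and it takes a mathematical analysis to tell them apart. A very general limitation of the second kind was found by Pasten, Urrutia, Jimenez, Calderon, Rojas and Kozachinskiy~\cite{pasten}. Their main theorem, \emph{continuity}, concerns decoder-only Transformers with compact positional encoding. It says that two prompts of equal length, which end in the same token and differ in a small fraction of positions, produce almost the same next-token distribution. Its main consequence is \emph{isolation}: a Transformer that learns to predict an infinite sequence cannot learn the sequences close to it, apart from its finite modifications. The purpose of this paper is to give a simpler proof of continuity.

\subsection{Our contribution}

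An example shows both the difficulty and our way around it. Take the prompts
\[\text{``}0000\ldots0\text{''}\qquad\text{and}\qquad\text{``}1000\ldots0\text{''},\]
and suppose that each layer replaces the $j$-th number by the average of the first $j$ numbers. After one layer, the two computations differ by $1/j$ at position $j$. Thus the error is large at early positions, however long the prompts are. After two layers, the error is $(1+1/2+\ldots+1/j)/j$, which is no longer $O(1/j)$. The weaker bound $1/\sqrt{j}$, however, reproduces itself:
\begin{equation}
\label{eq_sqrt}
\frac1j\sum_{i=1}^j\frac1{\sqrt i}\;\le\;\frac1j\int_0^j\frac{ds}{\sqrt s}\;=\;\frac{2}{\sqrt j}.
\end{equation}
We show that this inequality handles the general case as well.

\paragraph{One bound for all layers.} For two prompts that differ in $m$ positions, let $r_j=\sqrt{m/j}$ if their $j$-th tokens agree, and $r_j=1+\sqrt{m/j}$ otherwise. We prove that for every $\eta>0$ there is a constant $C$ such that, in every layer,
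\[\text{the error at position $j$ is at most }\eta+Cr_j.\]
An attention layer consists of a continuous map, an unweighted average over a prefix, and another continuous map. The average preserves such a bound by~\eqref{eq_sqrt}. Continuous maps preserve it thanks to the term $\eta$, even if they are not Lipschitz. At the last position, $r_n=\sqrt{m/n}$, and the theorem follows.

\paragraph{Implications.} For locally Lipschitz components one can take $\eta=0$. Adjusting the exponent $1/2$ then shows that changing a $\gamma$-fraction of the tokens moves the output of a $k$-layer Transformer by $O(\gamma\ln^{k-1}(1/\gamma))$ as $\gamma\to0$. We also give a short derivation of isolation from continuity, so that both theorems of~\cite{pasten} are proved here from the definitions.

\subsection{Related work}

The closest work is~\cite{pasten}, to which the model and Theorems~\ref{thm_main} and~\ref{thm_isolation} are due. It contains the only earlier proof of continuity in this generality that we know of. That proof introduces a similarity measure for sequences of vectors, which tolerates a small set of bad positions. One lemma controls the last output of a layer, by expanding a difference of two quotients and estimating good and bad positions separately. Another lemma recovers similarity of the whole output, by discarding an initial segment and applying the former lemma to the remaining prefixes that end in a good position. The bad set and the thresholds change from layer to layer.

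We keep from~\cite{pasten} the induction over layers, and the use of compactness to obtain uniform continuity and bounds on the weights. We need neither the similarity measure nor the two lemmas. No positions are discarded, no difference of quotients is expanded, and the last position is treated like any other until the final line.

Quantitative bounds are known under Lipschitz assumptions. Hahn~\cite{hahn} showed, by tracking errors through the layers, that one token has influence $O(1/n)$ on the other positions of an encoder. For uniform causal attention, as in our example, Chowdhury~\cite{chowdhury} computes the influence of a token from powers of the Ces\`aro matrix. For $k$-layer decoders with rotary encoding, Qiao, Yu, Qiu and Gao~\cite{qiao} track a position-dependent bound to show that one token has influence $O(\ln^{k-1}(n)/n)$, and they prove that this is tight. For $\gamma n$ changed tokens they obtain $O(\gamma\ln^{k-1}n)$, which depends on $n$ and so does not give continuity. Huan and Yuan~\cite{huan} prove an inequality of the form~\eqref{eq_lip} below for dot-product attention with a continuum of positions, and combine it with Hardy's inequality to get a Lipschitz bound in $L^2$. These results do not cover components that are merely continuous.

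Both of our tools are classical. The sequence $1/\sqrt j$ is the usual test sequence for Hardy's inequality~\cite[Chapter~IX]{hlp}. That a continuous function on a compact set is Lipschitz up to an arbitrarily small additive error is folklore, familiar from proofs of Korovkin's theorem; see also~\cite{vanderbei}. Our contribution is to combine them into a bound that passes through any compact attention layer.

\subsection{Organization}
Section~\ref{sec_prelim} recalls the model. Sections~\ref{sec_cont} and~\ref{sec_isol} state the results on continuity and isolation. Complete proofs are in Appendix~\ref{app_proofs}. The new proof of continuity is Appendix~\ref{app_main}, which needs only the definitions and~\eqref{eq_sqrt}.

\section{Preliminaries}
\label{sec_prelim}

We work in the model of~\cite{pasten}, with no additional assumptions. Vectors, and tuples of vectors, are measured in the $\ell_\infty$-norm $\|\cdot\|$.

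\paragraph{Attention layers} A layer transforms a sequence of vectors, letting each position see itself and the positions before it.

\begin{definition}
A $d$-dimensional decoder-only attention layer is specified by a positional encoding $p\colon\mathbb{N}^2\to\mathbb{R}^d$ and three continuous functions
\[\val\colon\mathbb{R}^d\to\mathbb{R}^d,\qquad w\colon(\mathbb{R}^d)^3\to(0,+\infty),\qquad F\colon(\mathbb{R}^d)^2\to\mathbb{R}^d.\]
It sends $x_1,\ldots,x_n\in\mathbb{R}^d$ to $y_1,\ldots,y_n\in\mathbb{R}^d$, where
\[w_{ij}=w(x_i,x_j,p(i,j)),\qquad y_j=F\left(\frac{\sum_{i=1}^j w_{ij}\,\val(x_i)}{\sum_{i=1}^j w_{ij}},\;x_j\right).\]
\end{definition}

\paragraph{Transformers} Fix a finite set $\Sigma$ of tokens, and let $\Delta(\Sigma)\subseteq\mathbb{R}^\Sigma$ be the probability simplex.

\begin{definition}
A $k$-layer decoder-only Transformer $T$ consists of an input embedding $e\colon\Sigma\times\mathbb{N}\to\mathbb{R}^d$, a list of $k$ attention layers of dimension $d$, and a continuous map $P\colon\mathbb{R}^d\to\Delta(\Sigma)$. Given a prompt $\alpha\in\Sigma^n$, it passes the vectors $e(\alpha_1,1),\ldots,e(\alpha_n,n)$ through the layers in order. The output $T(\alpha)$ is the value of $P$ on the $n$-th resulting vector.

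The Transformer is \emph{compact} if the ranges of $e$ and of all its positional encodings are contained in a compact set.
\end{definition}

\section{Continuity}
\label{sec_cont}

For $\alpha,\beta\in\Sigma^n$, the relative Hamming distance $d_H(\alpha,\beta)$ is the fraction of positions $j$ with $\alpha_j\ne\beta_j$. The following is Theorem~1 of~\cite{pasten}.

\begin{theorem}
\label{thm_main}
For every compact decoder-only Transformer $T$ and every $\varepsilon>0$, there is $\delta>0$ such that, for all $n\ge1$ and all $\alpha,\beta\in\Sigma^n$,
\[\alpha_n=\beta_n,\quad d_H(\alpha,\beta)\le\delta\qquad\Longrightarrow\qquad\|T(\alpha)-T(\beta)\|\le\varepsilon.\]
\end{theorem}

Common components, such as dot-product softmax attention and ReLU networks, are locally Lipschitz. For them, our argument also gives a rate. This is a by-product and is not used in the proof of Theorem~\ref{thm_main}.

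\begin{proposition}
\label{prop_rate}
Let $T$ be a compact decoder-only Transformer with $k\ge1$ layers, in which $P$ and all the functions $\val,w,F$ are locally Lipschitz. There is a constant $C$ such that, for all $n$ and all distinct $\alpha,\beta\in\Sigma^n$ with $\alpha_n=\beta_n$,
\[\|T(\alpha)-T(\beta)\|\le C\gamma\,\bigl(1+\ln(1/\gamma)\bigr)^{k-1},\qquad\text{where }\gamma=d_H(\alpha,\beta).\]
\end{proposition}

For $\gamma=1/n$, this has the same order as the single-token bound of~\cite{qiao}.

\section{Isolation}
\label{sec_isol}

For an infinite sequence $\alpha\in\Sigma^\omega$, write $\alpha_{\le n}=\alpha_1\ldots\alpha_n$. Learning is understood as in~\cite{pasten}.

\begin{definition}
\label{def_learn}
A Transformer $T$ \emph{eventually learns} $\alpha\in\Sigma^\omega$ if there are a margin $\varepsilon>0$ and a threshold $n_0\ge 1$ such that, for every $n\ge n_0$, the probability of $\alpha_{n+1}$ under $T(\alpha_{\le n})$ exceeds that of each other token by at least $\varepsilon$.
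\end{definition}

For infinite sequences, set $d_H(\alpha,\beta)=\liminf_{n\to\infty}d_H(\alpha_{\le n},\beta_{\le n})$. The following is Theorem~2 of~\cite{pasten}.

\begin{theorem}
\label{thm_isolation}
Suppose that a compact decoder-only Transformer $T$ eventually learns $\alpha\in\Sigma^\omega$. Then there is $\delta>0$ such that $d_H(\alpha,\beta)>\delta$ for every $\beta\in\Sigma^\omega$ that $T$ eventually learns and that differs from $\alpha$ in infinitely many positions.
\end{theorem}

For instance, the sequence with period $0^{q-1}1$ is at distance $1/q$ from the all-0 sequence. Hence, as observed in~\cite{pasten}, every such Transformer fails to learn some periodic binary sequence.

\section{Conclusion}

Under causal masking, the effect of a change cannot be bounded equally well at all positions. Once the bound is allowed to depend on the position as $\sqrt{m/j}$, it passes through every layer in the same form, and continuity becomes a direct induction.

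\paragraph{Limitations} Our proof has the same scope as the original one. It needs a fixed number of layers, compact encodings and strictly positive weights on the whole prefix. The constants can be very large, and in Proposition~\ref{prop_rate} they grow with each layer, so we make no claim about the value of $\delta$ for any trained model.

\appendix

\section{Missing Proofs}
\label{app_proofs}

\subsection{Proof of Theorem \ref{thm_main}}
\label{app_main}

Run $T$ on two arbitrary prompts $\alpha,\beta\in\Sigma^n$, marking with a hat everything computed on $\beta$. Let $b_j=1$ if $\alpha_j\ne\beta_j$ and $b_j=0$ otherwise, and put
\[m=b_1+\ldots+b_n,\qquad r_j=b_j+\sqrt{m/j}.\]
The average of $b_1,\ldots,b_j$ is at most $\min\{1,m/j\}\le\sqrt{m/j}$. Together with~\eqref{eq_sqrt}, this gives
\begin{equation}
\label{eq_avg}
\frac1j\sum_{i=1}^j r_i\le3\sqrt{m/j}\le 3r_j.
\end{equation}

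In what follows, constants and compact sets never depend on $n$, on the prompts or on the positions. For nonnegative quantities $s$ and $r$ that may depend on all of these, write $s\preceq r$ if for every $\eta>0$ there is a constant $C>0$ such that always $s\le\eta+Cr$. Continuous maps preserve bounds of this kind.

\begin{lemma}
\label{lem_cont}
Let $f$ be a continuous vector-valued function on a compact set $K$, and let the vectors $z,\wz$ always lie in $K$. If $\|z-\wz\|\preceq r$, then $\|f(z)-f(\wz)\|\preceq r$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. By uniform continuity, there is $\rho>0$ such that points of $K$ within distance $2\rho$ have images within distance $\eta$. Take $C$ with $\|z-\wz\|\le\rho+Cr$, and let $D$ be the diameter of $f(K)$. If $Cr\le\rho$, then $\|f(z)-f(\wz)\|\le\eta$. Otherwise, $\|f(z)-f(\wz)\|\le D\le(DC/\rho)\,r$.
\end{proof}

We show by induction that the vectors $x_j,\wx_j$ obtained after any number of layers of $T$ satisfy:
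\begin{equation}
\label{eq_inv}
x_j,\wx_j\text{ lie in a compact set }K,\qquad\text{and}\qquad\|x_j-\wx_j\|\preceq r_j.
\end{equation}
For the input embedding, $K$ exists by assumption, and $\|x_j-\wx_j\|\le\operatorname{diam}(K)\,b_j\le\operatorname{diam}(K)\,r_j$.

Now assume~\eqref{eq_inv} for the input of a layer, and enlarge $K$ to contain all $p(i,j)$. The layer computes
\[u_{ij}=\bigl(w_{ij}\,\val(x_i),\;w_{ij}\bigr),\qquad (N_j,W_j)=\frac1j\sum_{i=1}^ju_{ij},\qquad y_j=F(N_j/W_j,\;x_j).\]
We follow these three steps.

\begin{enumerate}
\item The vector $u_{ij}$ is a continuous function of $(x_i,x_j,p(i,j))\in K^3$. As $w$ is positive, this function maps $K^3$ into a box $M=[-R,R]^d\times[c,R]$ with $c>0$. The argument $p(i,j)$ is the same for both prompts, so~\eqref{eq_inv} and Lemma~\ref{lem_cont} give $\|u_{ij}-\wu_{ij}\|\preceq r_i+r_j$.

\item The averages $(N_j,W_j)$ and $(\wN_j,\wW_j)$ stay in $M$ by convexity. By~\eqref{eq_avg}, the average of $\eta+C(r_i+r_j)$ over $i\le j$ is at most $\eta+4Cr_j$. Hence $\|(N_j,W_j)-(\wN_j,\wW_j)\|\preceq r_j$.

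\item The map $(N,W,x)\mapsto F(N/W,x)$ is continuous on the compact set $M\times K$. So $y_j,\wy_j$ lie in its compact image, and Lemma~\ref{lem_cont} gives $\|y_j-\wy_j\|\preceq r_j$.
\end{enumerate}

This completes the induction. Applying Lemma~\ref{lem_cont} to $P$, with $\eta=\varepsilon/2$, we obtain a constant $C>0$ such that
\[\|T(\alpha)-T(\beta)\|\le\varepsilon/2+Cr_n.\]
If $\alpha_n=\beta_n$, then $r_n=\sqrt{d_H(\alpha,\beta)}$, so the theorem holds with $\delta=\bigl(\varepsilon/(2C)\bigr)^2$. \qed

\subsection{Proof of Proposition \ref{prop_rate}}

Keep the notation above. The maps in steps 1 and 3, as well as $P$, are now Lipschitz on the compact sets where we use them. Hence, for a constant $A$ depending only on $T$, every layer satisfies
\begin{equation}
\label{eq_lip}
\|y_j-\wy_j\|\le A\Bigl(\|x_j-\wx_j\|+\frac1j\sum_{i=1}^j\|x_i-\wx_i\|\Bigr).
\end{equation}
We have $0<\gamma<1$. Put $\lambda=1+\ln(1/\gamma)$ and $\theta=1-1/\lambda\in(0,1)$, and redefine $r_j=b_j+(m/j)^\theta$. Since $\min\{1,m/j\}\le(m/j)^\theta$ and $\sum_{i=1}^j i^{-\theta}\le\int_0^js^{-\theta}\,ds=\lambda j^{1-\theta}$, we get
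\[\frac1j\sum_{i=1}^jb_i\le(m/j)^\theta,\qquad\frac1j\sum_{i=1}^jr_i\le(1+\lambda)(m/j)^\theta\le2\lambda r_j.\]
Below, constants in $O(\cdot)$ depend only on $T$. The error at position $j$ is $O(b_j)$ after the embedding. By~\eqref{eq_lip} and the first estimate, it is $O(r_j)$ after one layer. By~\eqref{eq_lip} and the second estimate, each of the other $k-1$ layers multiplies this bound by at most $3A\lambda$. Thus $\|T(\alpha)-T(\beta)\|=O(\lambda^{k-1}r_n)$. Finally, $r_n=\gamma^\theta=\gamma\exp\bigl(\ln(1/\gamma)/\lambda\bigr)\le3\gamma$. \qed

\subsection{Proof of Theorem \ref{thm_isolation}}

Let $\varepsilon$ be a margin for $\alpha$, and let $\delta_0\in(0,1]$ be given by Theorem~\ref{thm_main} for $\varepsilon/3$. Take $\beta$ as in the statement, and a threshold $n_0$ that works in Definition~\ref{def_learn} for both $\alpha$ and $\beta$. Let $m_n$ count the positions $j\le n$ with $\alpha_j\ne\beta_j$.

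Call an index $n\ge n_0$ \emph{locked} if $\alpha_n=\beta_n$ and $m_n\le\delta_0n$. For such $n$ we have $\|T(\alpha_{\le n})-T(\beta_{\le n})\|\le\varepsilon/3$, so $\alpha_{n+1}$ is the unique most likely token under $T(\beta_{\le n})$. As $T$ learns $\beta$, this forces $\beta_{n+1}=\alpha_{n+1}$, and so $n+1$ is locked too. A single locked index would therefore make $\alpha$ and $\beta$ agree from there on, which they do not.

Hence, for every $n>n_0$, either $m_n=m_{n-1}+1$ or $m_n>\delta_0n$. Since $\delta_0\le1$, induction gives $m_n\ge\delta_0(n-n_0)$ for all $n\ge n_0$. Thus $d_H(\alpha,\beta)\ge\delta_0$, and we can take $\delta=\delta_0/2$. \qed

\end{document}
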